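# A growth threshold for the transformation functions of long-step interior point algorithms for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ai–Zhang-type framework of E.-Nagy and Varga, in which a scalar function $p$ generates the search direction. Their $O(\sqrt nL)$ iteration bound requires $|p(t)|$ to grow linearly. We obtain this bound, for suitable parameters and with $L$ increased by at most $\log n$, for functions that are comparable to $1-t$ near $1$, vary at a polynomial rate, and stay away from zero at infinity. For bounded step-lengths, the last condition is also necessary. The new class contains the logarithmic transformation, the function of Kheirfam and Haghighi, and the directions of all eligible and self-regular kernel functions. From well-centered starting points, every continuously differentiable transformation with nonvanishing derivative attains the bound, given suitable parameters and a constant cap on the step-length.

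**Keywords.** Linear programming, Interior point methods, Algebraically equivalent transformation, Wide neighborhood

**JEL classification number.** C61

## 1. Introduction

Ai and Zhang [1] showed that an interior point algorithm (IPA) can work in a wide neighborhood and still need only $O(\sqrt nL)$ iterations. They split the Newton direction into two parts with separate step-lengths. Potra [13] extended the method to sufficient linear complementarity problems. Alternative search directions come from kernel functions [2, 12] and from the algebraically equivalent transformation (AET) technique of Darvay [3], which applies a function $\varphi$ to the centering equation. In both approaches, a scalar function $p$ gives the right-hand side of the scaled Newton system.

Classes of AET functions for short-step IPAs were found by Haddou et al. [5] and Illés et al. [7]. Lee and Yun [11] recently used the latter class in an infeasible full-Newton method. For wide neighborhoods there are results on individual kernels, such as [10]. The most general result that we know is that of E.-Nagy and Varga [4], whose conditions force $|p(t)|=\Theta(t)$ at infinity.

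This excludes the function $p(t)=1-t^2$ of Kheirfam and Haghighi [9]. It was among the fastest in the experiments of [4], but its convergence was left unproved. It also excludes $\varphi=\ln$, whose direction was studied by Karimi, Luo and Tunçel [8]. Their entropy-based methods have an $O(\sqrt nL)$ bound in a narrow neighborhood, but $O(nL\log n)$ and $O(nL)$ bounds in a wide one. The relation to kernel function classes is another question raised in [4].

Let $L=\log(\mathbf x_0^T\mathbf s_0/\varepsilon)$, and let $\kappa_0=\|\mathbf x_0\mathbf s_0\|_\infty/\mu_0\in[1,n]$ measure the centrality of the starting point. We prove three results.

1. Under the regularity conditions (Q1) and (Q2) below, linear growth can be replaced by $\liminf_{t\to\infty}|p(t)|>0$. For a suitable update parameter and a small neighborhood parameter, the bound is $O(\sqrt n(1+L+\log\kappa_0))$ from every point of the neighborhood (Theorem 3.5). The update parameter is arbitrary if $p$ comes from a continuously differentiable $\varphi$. For the class of [4], the term $\log\kappa_0$ is absent.
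2. For bounded $\kappa_0$, every continuously differentiable $\varphi$ with nonvanishing derivative gives an $O(\sqrt n(1+L))$ algorithm, for suitable parameters and a constant cap on the step-length (Corollary 5.2).
3. Under (Q1) and (Q2), the growth condition in the first result is necessary for every rule with bounded step-lengths (Corollary 5.4).

The analysis in [4] shows that each iteration reduces the duality gap by a fraction of order $1/\sqrt n$. For the new functions the guaranteed reduction can be much smaller. We show that slow iterations improve the distribution of the products $x_is_i$, and we measure this with a potential function. Combining the logarithm of the gap with a centrality term is the idea of the Tanabe–Todd–Ye potential [14]. Our centrality term is modeled on the growth part of a kernel barrier [2, 12].

Section 2 recalls the framework, and Section 3 proves the main theorem. Section 4 treats special functions. Section 5 deals with arbitrary transformation functions and the lower bound. Section 6 concludes.

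### 1.1. Notations

Functions, products and inequalities act on vectors componentwise. We write $\mathbf a^+=\max\{\mathbf a,\mathbf 0\}$ and $\mathbf a^-=\min\{\mathbf a,\mathbf 0\}$. The vector of ones is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ and on the parameters $\tau$ and $\sigma$, never on $n$, $\beta$, $\varepsilon$ or the problem data. The same applies to the threshold in the phrase "for small $\beta$". We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. The theoretical basis of the algorithm

Consider the pair
$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank. Let $\mathcal F_+$ be the set of strictly feasible triples. Fix $\tau\in(0,1)$, and for a point of $\mathcal F_+$ put
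$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf v=\sqrt{\frac{\mathbf x\mathbf s}{\tau\mu}},\qquad N=\|\mathbf v\|^2=\frac n\tau .$$

Let $\xi\in(0,1)$, let $p:(\xi,\infty)\to\mathbb R$ have the sign of $1-t$, and set $\mathbf p=p(\mathbf v)$. An AET function $\varphi$ gives
$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}.$$
The two directions of [4] solve
$$A\Delta\mathbf x_\pm=\mathbf 0,\qquad A^T\Delta\mathbf y_\pm+\Delta\mathbf s_\pm=\mathbf 0,\qquad \mathbf s\Delta\mathbf x_\pm+\mathbf x\Delta\mathbf s_\pm=\tau\mu\,\mathbf v\mathbf p^\pm. \tag{2.1}$$
The new point is $\mathbf x(\alpha)=\mathbf x+\alpha_1\Delta\mathbf x_-+\alpha_2\Delta\mathbf x_+$, and similarly for $\mathbf y$ and $\mathbf s$. For $\beta\in(0,1)$, the iterates are kept in
$$\mathcal W(\tau,\beta)=\{(\mathbf x,\mathbf y,\mathbf s)\in\mathcal F_+:\ \mathbf v>\xi\mathbf e,\ \|\mathbf p^+\|\le\beta\}.$$
This set contains the classical wide neighborhood $\{\mathbf x\mathbf s\ge\tau\mu\mathbf e\}$.

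Theorem 3.12 of [4] gives the $O(\sqrt nL)$ bound, for suitable $\tau$ and $\beta$, under the following conditions.

- **(P1)** $p(t)\ge1-t^2$ on $(\xi,1)$.
- **(P2)** $|p(t)|\le C(t-1/t)$ for $t\ge1$.
- **(P3)** $|p(t)|\ge c(t-1/t)$ for $t\ge1$.
- **(P4)** $p(t)\le\varrho(1-t^2)$ on some interval $(\eta,1)$, with $\varrho\in[1,2)$.

Now take a point of $\mathcal W(\tau,\beta)$ and step-lengths $\alpha_1\ge0$ and $0\le\alpha_2\le\sigma$, where $\sigma>0$ is fixed. Let $\mathcal I_+=\{i:v_i<1\}$ and $\mathcal I_-=\{i:v_i\ge1\}$, and put
$$\mathbf q=\alpha_1\mathbf p^-+\alpha_2\mathbf p^+,\qquad S_1=-\mathbf v^T\mathbf p^-,\qquad S_2=\|\mathbf p^-\|^2,\qquad w=\frac{\alpha_1S_1}{N}.$$
The scaled displacements $\mathbf{dx}=\mathbf v(\mathbf x(\alpha)-\mathbf x)/\mathbf x$ and $\mathbf{ds}=\mathbf v(\mathbf s(\alpha)-\mathbf s)/\mathbf s$ are orthogonal, and their sum is $\mathbf q$. Since $\mathbf{dx}\,\mathbf{ds}\le\mathbf q^2/4$, we have, as in [1],
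$$\frac{\mathbf x(\alpha)\mathbf s(\alpha)}{\tau\mu}=(\mathbf v+\mathbf{dx})(\mathbf v+\mathbf{ds})=\mathbf v^2+\mathbf v\mathbf q+\mathbf{dx}\,\mathbf{ds},\qquad \|(\mathbf{dx}\,\mathbf{ds})^-\|_1\le\frac{\|\mathbf q\|^2}{4}. \tag{2.2}$$
Summing the coordinates gives
$$1-w\le\frac{\mu(\alpha)}\mu=1-w+\frac{\alpha_2\mathbf v^T\mathbf p^+}{N}\le1-w+\frac{\sigma\tau\beta}{\sqrt n}. \tag{2.3}$$

If the new point is strictly feasible, let $\tilde{\mathbf v}=\sqrt{\mathbf x(\alpha)\mathbf s(\alpha)/(\tau\mu)}$. The arithmetic–geometric mean inequality yields
$$\mathbf 0<\tilde{\mathbf v}\le\mathbf v+\frac{\mathbf q}2,\qquad \mathbf v(\alpha)=\lambda\tilde{\mathbf v},\quad\text{where }\lambda=\sqrt{\mu/\mu(\alpha)}. \tag{2.4}$$
This bound holds for feasible steps of any length, which will allow us to treat greedy steps.

## 3. The algorithmic framework and its analysis

We replace (P1)–(P4) by three conditions.

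- **(Q1)** $p(1)=0$, and for every $T>1$ the ratio $p(t)/(1-t)$ lies between two positive constants on $(\xi,T]\setminus\{1\}$.
- **(Q2)** There are $K\ge1$ and $-1<a\le d$ such that $K^{-1}\lambda^a\le p(\lambda t)/p(t)\le K\lambda^d$ for all $t\ge2$ and $\lambda\ge1$.
- **(Q3)** $\liminf_{t\to\infty}|p(t)|>0$.

Let $\ell$ and $\bar\ell$ be the lower and upper limits of $p(t)/(1-t)$ as $t\uparrow1$. Let $c_0\ge1$ be an upper bound for this ratio on $(\xi,2]$.

**Remark 1.** The left endpoint $\xi$ may always be moved closer to $1$. After doing so, every continuously differentiable $\varphi$ with nonvanishing derivative satisfies (Q1), with $\ell=\bar\ell=2$, by the mean value theorem.

Likewise, (P1)–(P4) imply (Q1)–(Q3), with $a=d=1$ and $2\le\ell\le\bar\ell\le2\varrho$. Finally, if (Q1) holds and $tp'(t)/p(t)$ has a finite limit greater than $-1$ at infinity, then (Q2) follows by integration.

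Let $\theta=\gamma\sqrt\beta$, where the constant $\gamma\in(0,1]$ is chosen in Lemma 3.2. We call $\alpha\in[0,1]\times[0,\sigma]$ **admissible** if the new point lies in $\mathcal W(\tau,\beta)$ and
$$\alpha_1S_2\ge\frac{\theta S_1}{2\sqrt N}. \tag{3.1}$$

> **Algorithm 3.1.**
> **Input:** $p$, the parameters $\tau,\beta,\sigma,\varepsilon$, and a starting point in $\mathcal W(\tau,\beta)$.
> **while** $\mathbf x^T\mathbf s>\varepsilon$ **do**
>  solve (2.1), choose an admissible $\alpha$, and move to $(\mathbf x(\alpha),\mathbf y(\alpha),\mathbf s(\alpha))$.

We consider two step rules, each with its own assumption.

- **(R1)** Assume $\sigma\ell\ge2>\tau\sigma\bar\ell$. Take $\alpha_2=\sigma$ and any $\alpha_1\in[\theta/\|\mathbf p^-\|,1]$ for which the new point lies in $\mathcal W(\tau,\beta)$.
- **(R2)** Assume that $\sigma=1$ and that $p$ is continuously differentiable on some interval $[\eta,1]$. Minimize $\mu(\alpha)$ over those $\alpha\in[0,1]^2$ for which the new point lies in $\mathcal W(\tau,\beta)$.

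With $\sigma=1$ and the largest $\alpha_1$, rule (R1) is the greedy Algorithm 6.1 of [4]. Rule (R2) is the plane search in Algorithm 3.1 of [4]. If an optimum is not attained, any step at least as good as the explicit one in the proof of Lemma 3.2 may be used.

Under (Q1), the assumption of (R1) can always be met by taking $\sigma=2/\ell$ and $\tau<\ell/\bar\ell$. With $\sigma=1$, it holds for every $\tau$ in the continuously differentiable AET case, and for $\tau<1/\varrho$ under (P1)–(P4).

### 3.1. Convergence analysis

In this subsection we assume (Q1)–(Q3), and the current point lies in $\mathcal W(\tau,\beta)$.

**Lemma 3.1.** *We have*
$$\|(\mathbf e-\mathbf v^2)^+\|\le C\beta,\qquad \|(\mathbf v-\mathbf e)^+\|\ge c\sqrt n,\qquad S_1\ge c\sqrt n,\qquad S_2\ge S_1^2/N\ge c.$$

*Proof.* The first bound follows from (Q1). The second follows from $\sqrt{n/\tau}=\|\mathbf v\|\le\sqrt n+\|(\mathbf v-\mathbf e)^+\|$. Conditions (Q1) and (Q3) give
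$$t|p(t)|\ge c(t-1)\qquad(t\ge1), \tag{3.2}$$
so $S_1\ge c\|(\mathbf v-\mathbf e)^+\|_1\ge c\sqrt n$. The bound $S_2\ge S_1^2/N$ is the Cauchy–Schwarz inequality. ∎

Next we show that the algorithm is well defined.

**Lemma 3.2.** *Suppose that the assumption of (R1) or (R2) holds. There is a constant $\gamma$ such that, for small $\beta$, an admissible step with $\alpha_1\le C\sqrt\beta$ exists, and the corresponding rule returns an admissible step.*

*Proof.* First consider any step with $\alpha_1\le\theta/\sqrt{S_2}$ and $\alpha_2\le\sigma$. For small $\beta$ we have $\alpha_1\le C\sqrt\beta\le1/c_0$. Moreover, $\|\mathbf q\|^2\le\gamma^2\beta+\sigma^2\beta^2$.

Put $\hat{\mathbf u}=\mathbf v^2+\mathbf v\mathbf q$. If $1\le v_i\le2$, then $|q_i|\le v_i-1$. If $v_i>2$, then $|q_i|\le\theta\le1$. In both cases $\hat u_i\ge1$. On $\mathcal I_+$ we have $\hat u_i\ge v_i^2\ge1-C\beta$.

By (2.2), for $t\in[0,1]$,
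$$(\mathbf v+t\,\mathbf{dx})(\mathbf v+t\,\mathbf{ds})=(1-t)\mathbf v^2+t\hat{\mathbf u}+t^2\mathbf{dx}\,\mathbf{ds}\ge(1-C\beta)\mathbf e .$$
Hence the new point is strictly feasible. By (2.3), it satisfies $\mathbf v(\alpha)\ge(1-C\beta)\mathbf e>\xi\mathbf e$. It remains to check that $\|p(\mathbf v(\alpha))^+\|\le\beta$.

*Rule (R1).* Take $\alpha=(\theta/\sqrt{S_2},\sigma)$. Here $o(1)$ denotes a term that tends to zero with $\beta$, uniformly in $n$ and the data. On $\mathcal I_+$,
$$1-\hat u_i\le\bigl(2/\ell+o(1)-\sigma v_i\bigr)p_i\le o(1)\,p_i.$$
For $u,\rho>0$ we have $(1-u/\rho)^+\le(1-u)^++(\rho-1)^+$. We apply this with $\rho=\mu(\alpha)/\mu$ and use (2.2) and (2.3) to get
$$\|(\mathbf e-\mathbf v(\alpha)^2)^+\|\le\|(\mathbf e-\hat{\mathbf u})^+\|+\frac{\|\mathbf q\|^2}4+\sigma\tau\beta\le\Bigl(\sigma\tau+\frac{\gamma^2}4+o(1)\Bigr)\beta. \tag{3.3}$$
On $[1-C\beta,1)$ we have $p(t)\le(\bar\ell/2+o(1))(1-t^2)$. Choose $\gamma$ with $\bar\ell(\sigma\tau+\gamma^2/4)<2$. Then the new point lies in $\mathcal W(\tau,\beta)$ for small $\beta$. Every step allowed by (R1) satisfies $\alpha_1S_2\ge\theta\sqrt{S_2}\ge\theta S_1/\sqrt N$, so (3.1) holds.

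*Rule (R2).* Let $R=\sqrt{NS_2}/S_1\ge1$, and take
$$\alpha_1=\frac{\theta}{R\sqrt{S_2}},\qquad \alpha_2=\frac1{c_0R^2}.$$
Then $w=\theta/(R^2\sqrt N)$ and $\alpha_2\mathbf v^T\mathbf p^+/N\le\beta/(R^2\sqrt N)$. For $\beta\le\theta/2$, it follows that $\mu(\alpha)\le(1-w/2)\mu$. In particular, $\mathbf v(\alpha)\ge\tilde{\mathbf v}$.

The function $P(u)=p(\sqrt u)^+$ vanishes for $u\ge1$ and satisfies $-C\le P'\le-c$ on a left neighborhood of $1$. On $\mathcal I_+$ we have $\hat u_i\le1$, and hence $P(\hat u_i)\le(1-c/R^2)p_i$. By (2.2),
$$\|P(\mathbf v(\alpha)^2)\|\le\|P(\tilde{\mathbf v}^2)\|\le\Bigl(1-\frac c{R^2}\Bigr)\beta+\frac{C(\gamma^2\beta+\beta^2)}{R^2}\le\beta$$
for small $\gamma$ and $\beta$.

This step satisfies $\alpha_1S_2=\theta S_1/\sqrt N$. By (2.3), any step with no larger duality gap has at least half of this value of $w$, and so at least half of this $\alpha_1$. It therefore satisfies (3.1). ∎

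We now construct the potential. Let $f=0$ on $[0,1]$, let $f(t)=t-1$ on $(1,2)$, and let $f=|p(2^j)|$ on $[2^j,2^{j+1})$ for $j\ge1$. By (Q1) and (Q2), $f\asymp|p|$ on $[1,\infty)$. Fix $\delta\in(0,1]$ with
$$\tau(1+\delta)<1-c_0\delta, \tag{3.4}$$
and define
$$\psi(t)=\int_0^tf(u)\,du,\qquad g(t)=\min\{(t^2-1)^+,\delta\},\qquad D=d+1.$$
Both $\psi$ and $g$ are nondecreasing and vanish on $[0,1]$.

**Lemma 3.3.**

*(a) For $t\ge1$, we have $t|p(t)|\asymp\psi(t)+g(t)$, $\ g(t)^2\le C\psi(t)$, and $c(t-1)^2/t\le\psi(t)\le Ct^D$.*

*(b) For $t\ge1$ and $0\le\omega\le\min\{t,|p(t)|\}$, we have $\psi(t-\omega)\le\psi(t)-c\,\omega|p(t)|$.*

*(c) For $t>0$ and $\lambda\ge1$, we have $\psi(\lambda t)\le C\lambda^D(\psi(t)+1)$. If also $\lambda\le2$, then*
$$\psi(\lambda t)\le\psi(t)+C(\lambda-1)\bigl(\psi(t)+g(t)+\lambda-1\bigr).$$

*Proof.* (a) On $[1,2]$ we have $\psi(t)=(t-1)^2/2$ and $g(t)\asymp t-1$, which gives the claims there.

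Let $t\ge2$. Then $f\ge c|p(t)|$ on $[3t/4,t]$, so $\psi(t)\ge ct|p(t)|$. Also $f(u)\le C(u/t)^a|p(t)|$ on $[2,t]$. Since $a>-1$, integration and (3.2) give $\psi(t)\le Ct|p(t)|$. Thus
$$\psi(t)\asymp t|p(t)|\qquad(t\ge2). \tag{3.5}$$
The claims now follow from (3.2), (Q2) and $g\le1\le2\psi(t)$.

(b) If $t\le2$, integrate $f$ over $[t-\omega/(2c_0),t]$, on which $f\ge(t-1)/2\ge c|p(t)|$. If $t>2$, integrate over $[t-\omega/4,t]\subseteq[3t/4,t]$.

(c) The first inequality follows from (3.5) and (Q2), applied at $\max\{t,2\}$. For the second, use
$$\psi(\lambda t)-\psi(t)\le(\lambda-1)\,t\sup_{[t,\lambda t]}f.$$
If $t\ge2$, then $t\sup f\le C\psi(t)$. If $t\le2$, then $\sup f\le C(\lambda t-1)^+\le C(g(t)+\lambda-1)$. ∎

Put $\Psi(\mathbf v)=\sum_i\psi(v_i)$ and $E(\mathbf v)=\sum_ig(v_i)$. Part (a) and the Cauchy–Schwarz inequality give
$$S_1\asymp\Psi+E,\qquad E^2\le Cn\Psi. \tag{3.6}$$
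For constants $H$ and $\Gamma$ to be chosen, define
$$\Phi=\Psi+\frac{HE^2}{N},\qquad F=\Gamma\log\mu+\log\Phi .$$
By (3.6), $\Psi\le\Phi\le C\Psi\le CS_1$.

The term $E^2/N$ accounts for the coordinates just above $1$. When $p$ grows sublinearly, these coordinates can dominate $S_1$ while contributing little to $\Psi$. The next lemma is the central step of the analysis.

**Lemma 3.4.** *There are constants $H$ and $\Gamma$ such that, for small $\beta$, every admissible step decreases $F$ by at least $c\sqrt{\beta/n}$.*

*Proof.* Primes denote values at the new point. On $\mathcal I_-$, we use (2.4) and Lemma 3.3(b) with $\omega=\alpha_1|p_i|/2<v_i$. This gives $\psi(\tilde v_i)\le\psi(v_i)-c\alpha_1p_i^2$. Also $g(\tilde v_i)\le g(v_i)$.

On $\mathcal I_+$ we have $\tilde v_i\le1+\sigma p_i/2$, so $\psi(\tilde v_i)\le Cp_i^2$ and $g(\tilde v_i)\le Cp_i$. Since $S_1\ge c\sqrt n$, summation yields
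$$\Psi(\tilde{\mathbf v})\le\Psi-c\alpha_1S_2+C\beta^2,\qquad \Psi(\tilde{\mathbf v})+E(\tilde{\mathbf v})\le CS_1. \tag{3.7}$$

*Case 1: $w\le1/2$.* By (2.3), $\lambda\le(1-w)^{-1/2}\le1+w$. Lemma 3.3(c) and $nw\le S_1$ give $\Psi'\le\Psi(\tilde{\mathbf v})+CwS_1$. By (3.6),
$$wS_1=\frac{\alpha_1S_1^2}N\le Cw\Psi+\frac{C\alpha_1E^2}N.$$
Therefore
$$\Psi'\le\Psi-c\alpha_1S_2+Cw\Psi+\frac{C\alpha_1E^2}{N}+C\beta^2. \tag{3.8}$$

To estimate $E'$, let $\chi(t)=\min\{t^2,1+\delta\}-1$, so that $g(t)=\chi(t)+(1-t^2)^+$. Since $1-\lambda^{-2}\le w$, we have $\chi(\lambda t)\le\chi(t)+(1+\delta)w$. Lemma 3.1, applied at the new point, now gives
$$E'\le\sum_i\chi(\tilde v_i)+\tau(1+\delta)\alpha_1S_1+C\beta\sqrt n .$$
We split the indices into three groups and use (2.4).

- If $v_i<1$, then $\chi(\tilde v_i)\le Cp_i$.
- If $1\le v_i^2\le1+\delta$, then $|q_i|\le c_0\delta$. Hence $\chi(\tilde v_i)\le(v_i-|q_i|/2)^2-1\le g(v_i)-(1-c_0\delta)\alpha_1v_i|p_i|$.
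- If $v_i^2>1+\delta$, then $\chi(\tilde v_i)\le g(v_i)$. These indices contribute at most $C\Psi$ to $S_1$.

Adding these bounds, and using (3.4) and $E\le CS_1$, we obtain
$$E'\le(1-c\alpha_1)E+X,\qquad X=C\alpha_1\Psi+C\beta\sqrt n,$$
with $c\le1$. Both $E$ and $X$ are at most $CS_1$, so squaring gives
$$\frac{E'^2}N\le(1-c\alpha_1)\frac{E^2}N+Cw\Psi+\frac{C\beta S_1}{\sqrt n}. \tag{3.9}$$

Choose $H$ so large that, in the sum of (3.8) and $H$ times (3.9), the coefficient of $\alpha_1E^2/N$ is nonpositive. Since $\beta^2\le C\beta S_1/\sqrt n$, there is a constant $C_1$ with
$$\Phi'\le(1+C_1w)\Phi-c\alpha_1S_2+\frac{C\beta S_1}{\sqrt n}.$$
By (3.1), $\alpha_1S_2\ge c\sqrt\beta\,S_1/\sqrt n$, which absorbs the last term for small $\beta$. As $S_1\ge c\Phi$, we get
$$\Phi'\le\bigl(1+C_1w-c\sqrt{\beta/n}\bigr)\Phi.$$
For any fixed $\Gamma\ge C_1$, (2.3) now gives
$$F'-F\le-c\sqrt{\beta/n}+\frac{\Gamma\sigma\beta}{\sqrt n}.$$
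This proves the claim for small $\beta$.

*Case 2: $w>1/2$.* For small $\beta$, (2.3) gives $\lambda^2\ge4/3$. Moreover,
$$N/2\le S_1\le C(\Psi+\sqrt{n\Psi}),$$
so $\Psi\ge cn$. By Lemma 3.3(c) and (3.7),
$$\Phi'\le C\Psi'\le C\lambda^D(\Psi(\tilde{\mathbf v})+n)\le C\lambda^D\Phi .$$
Hence $F'-F\le\log C-(2\Gamma-D)\log\lambda\le-1$, provided that the constant $\Gamma\ge C_1$ is large enough. ∎

### 3.2. The complexity of the algorithms

**Theorem 3.5.** *Let $p$ satisfy (Q1)–(Q3), and let $\tau\in(0,1)$ and $\sigma$ satisfy the assumption of (R1) or (R2). There are $\beta_0,C>0$, depending only on $p,\tau,\sigma$, with the following property.*

*For every $\beta\le\beta_0$ and every starting point in $\mathcal W(\tau,\beta)$ with $\mathbf x_0^T\mathbf s_0>\varepsilon$, Algorithm 3.1 is well defined. With any admissible steps, including those of the corresponding rule, it stops after at most*
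$$C\sqrt{\frac n\beta}\left(1+\log\frac{\mathbf x_0^T\mathbf s_0}{\varepsilon}+\log\kappa_0\right)$$
*iterations. If (P2) and (P3) hold, the term $\log\kappa_0$ can be omitted.*

*Proof.* The algorithm is well defined by Lemma 3.2. Suppose that $\mathbf x_k^T\mathbf s_k>\varepsilon$, so that $\log(\mu_0/\mu_k)<L$. Lemma 3.4 gives
$$ck\sqrt{\beta/n}\le\Gamma L+\log(\Phi_0/\Phi_k). \tag{3.10}$$

By (2.4), the products $x_is_i$ with $i\in\mathcal I_-$ do not increase in a step. The other products become at most $\tau\mu(1+\sigma\beta/2)^2$, which is at most $\mu$ for small $\beta$. Thus $\|\mathbf x\mathbf s\|_\infty$ never increases, and
$$\|\mathbf v_k\|_\infty^2\le\frac{\kappa_0\mu_0}{\tau\mu_k}\le\frac{\kappa_0e^L}\tau .$$
Lemmas 3.1 and 3.3(a) give
$$\Phi_0\le Cn\kappa_0^{D/2},\qquad \Phi_k\ge\frac{c\|(\mathbf v_k-\mathbf e)^+\|^2}{\|\mathbf v_k\|_\infty}\ge\frac{cn}{\sqrt{\kappa_0e^L}}.$$
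Substituting these into (3.10) proves the bound.

Under (P2) and (P3), we have $\psi(t)\asymp((t-1)^+)^2$. Then $\Phi\asymp n$ at every iterate, and the last term of (3.10) is bounded. ∎

If $\varepsilon\le\mu_0$, then $\log\kappa_0\le\log n\le L$, and the bound is $O(\sqrt n(1+L))$ for fixed $\beta$. For the central starting point of the self-dual embedding [15], we have $\kappa_0=1$.

## 4. Special functions and constants

Table 1 lists transformations outside the class of [4]. The first four rows satisfy (Q1)–(Q3) by Remark 1, so Theorem 3.5 applies to them for every $\tau$. The last two rows use results from Section 5.

| $\varphi(u)$ | $p(t)$ | Violates | Result |
|---|---|---|---|
| $\frac{\sqrt u}{2(1+\sqrt u)}$ | $1-t^2$ | (P2) | Theorem 3.5 |
| $\ln u$ | $-2t\ln t$ | (P2) | Theorem 3.5 |
| $-u^{-j}$, $j>0$ | $(t-t^{2j+1})/j$ | (P2) | Theorem 3.5 |
| $\exp(u^j)$, $0<j\le\frac12$ | $-\frac1jt^{1-2j}(1-e^{1-t^{2j}})$ | (P3) | Theorem 3.5 |
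| $-e^{-u}$ | $(1-e^{t^2-1})/t$ | (P2) | Corollary 5.2(ii) |
| $\exp(u^j)$, $j>\frac12$ | as in the fourth row | (P3) | $\Omega(n^jL)$ for $L\ge3\log n$, by Theorem 5.3 |

*Table 1. Transformation functions and the results that apply to them.*

Kernel functions also fit into the framework.

**Corollary 4.1.** *Let $\psi_0$ be twice continuously differentiable on $(0,\infty)$, with $\psi_0''>0$ and $\psi_0'(1)=0$. Suppose that $\psi_0'(2t)/\psi_0'(t)$ is bounded for $t\ge2$. Then Theorem 3.5 applies to $p=-\psi_0'$ for every $\tau$, with (R2), or with (R1) and $\sigma=2/\psi_0''(1)$. This covers all eligible and all self-regular kernel functions.*

*Proof.* Condition (Q1) holds with $\ell=\bar\ell=\psi_0''(1)$. Monotonicity of $\psi_0'$ gives (Q3) and the lower bound in (Q2) with $a=0$. Iterating the doubling bound gives the upper bound in (Q2).

An eligible kernel [2] has $\psi_0''>0$ and $\psi_0'''<0$. Hence $\psi_0'(t)/(t-1)$ decreases, and $\psi_0'(2t)\le3\psi_0'(t)$ for $t\ge2$.

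A self-regular kernel [12] has $\psi_0''(t)\asymp t^{j-1}+t^{-1-j'}$ for some $j,j'\ge1$. Hence $\psi_0'(t)\asymp t^j$ for $t\ge2$. ∎

Theorem 3.5 does not specify $\beta_0$. For the function left open in [4], we can give explicit constants for the parameters used in the experiments there.

**Proposition 4.2.** *Let $p(t)=1-t^2$, $\xi=1/2$ and $\beta=\tau=1/8$. Rule (R1) with $\sigma=1$ and $\theta=3/5$ is well defined. From every point of $\mathcal W(\tau,\beta)$ with $\mathbf x_0^T\mathbf s_0>\varepsilon$, this rule, and in particular the greedy algorithm, needs at most*
$$\left\lceil7\sqrt n\,\log\frac{n^{1/3}\|\mathbf x_0\mathbf s_0\|_{3/2}}{\varepsilon}\right\rceil$$
*iterations. At a central starting point, the logarithm equals $L$.*

*Proof.* We have $\|\mathbf p^-\|_1\ge N-n=7n$, so $\|\mathbf p^-\|\ge7\sqrt n$. Take $\alpha=(3/(5\|\mathbf p^-\|),1)$. Then
$$\alpha_1v_i\le\frac{3v_i}{5\max\{7,v_i^2-1\}}<\frac14,$$
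and so $\hat u_i\ge1$ on $\mathcal I_-$. On $\mathcal I_+$ we have $1-\hat u_i=(1-v_i)p_i\le p_i/15$.

Since $\|\mathbf q\|^2/4<0.094$, the positivity argument of Lemma 3.2 applies. The first inequality in (3.3) gives
$$\|(\mathbf e-\mathbf v(\alpha)^2)^+\|\le\frac1{120}+0.094+\frac1{64}<\frac18.$$
Hence the step stays in $\mathcal W(\tau,\beta)$.

By (2.4), the upper bounds on $\tilde{\mathbf v}$ for this step remain valid for any feasible step with larger $\alpha_1$. On $\mathcal I_-$ we have $|q_i|\le v_i/4$, so
$$\tilde v_i^3\le v_i^3-\tfrac{21}{16}v_i^2|q_i|,\qquad\text{and}\qquad \sum_{i\in\mathcal I_-}v_i^2|q_i|\ge\tfrac35\|\mathbf p^-\|.$$
On $\mathcal I_+$ we have $v_i+p_i/2\le1$, so $\tilde v_i^3\le v_i^3+\frac32p_i$. Furthermore,
$$8^{3/2}n\le\sum_iv_i^3\le\|\mathbf v\|\,\|\mathbf v^2\|\le\tfrac87\sqrt{8n}\,\|\mathbf p^-\|.$$
It follows that
$$\frac{\sum_i\tilde v_i^3}{\sum_iv_i^3}\le1-\frac{0.243}{\sqrt n}+\frac{0.009}{\sqrt n}.$$
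Thus each iteration multiplies $\|\mathbf x\mathbf s\|_{3/2}$ by at most $e^{-1/(7\sqrt n)}$. Hölder's inequality $\mathbf x^T\mathbf s\le n^{1/3}\|\mathbf x\mathbf s\|_{3/2}$ completes the proof. ∎

For comparison, the proof in [4] gives the coefficient $32/3$ in place of $7$ for $\varphi(u)=u$ with the same parameters.

## 5. Properties of the transformation function

### 5.1. Arbitrary transformation functions

From a well-centered starting point, we can keep $\mathbf v$ in a box whose size does not depend on $n$. The behavior of $p$ at infinity then plays no role. For $T>1$, let
$$c_T=\sup_{1<t\le T}\frac{|p(t)|}{t-1/t}.$$

**Theorem 5.1.** *Let $p$ satisfy (Q1), and let the assumption of (R1) or (R2) hold. Suppose that, for some $1<T_1<T$,*
$$h_0:=\inf_{T_1\le t\le T}\frac{|p(t)|}t>(1-\tau)c_T. \tag{5.1}$$
*Then there is $\bar\alpha\in(0,1]$ such that the following holds for small $\beta$. From every starting point in $\mathcal W(\tau,\beta)$ with $\kappa_0\le\tau T^2$, the rule restricted to $\alpha_1\le\bar\alpha$ is well defined. It keeps $\mathbf v\le T\mathbf e$ and stops within $C\sqrt{n/\beta}\,(1+L)$ iterations. Here the constants may also depend on $T_1$ and $T$.*

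*Proof.* Fix $h_1$ with $(1-\tau)c_T<h_1<h_0$. Choose $\bar\alpha$ so that, for all $\alpha_1\le\bar\alpha$,
$$(1-\alpha_1h_0/2)^2\le1-\alpha_1h_1,\qquad T_1^2\le T^2(1-\alpha_1h_1).$$

Suppose that $\mathbf v\le T\mathbf e$, as is true at the start. Then
$$S_1\le c_T\|(\mathbf v^2-\mathbf e)^+\|_1\le c_T(N-n+C\beta\sqrt n)\le h_1N$$
for small $\beta$. By (2.3), $\lambda^2\le1/(1-\alpha_1h_1)$.

If $v_i\ge T_1$, then (2.4) gives $0<\tilde v_i\le v_i(1-\alpha_1h_0/2)$, so $v_i(\alpha)\le v_i$. Otherwise $\tilde v_i\le\max\{v_i,1+\sigma\beta/2\}\le T_1$, so $v_i(\alpha)\le T$. Hence the box is invariant.

Now replace $p(t)$ by $1/t-t$ for $t>T$. This changes neither the neighborhood nor the directions inside the box. The modified function satisfies (Q1)–(Q3), (P2) and (P3). For small $\beta$, the explicit steps of Lemma 3.2 have $\alpha_1\le\bar\alpha$, so the restricted rule returns admissible steps. Theorem 3.5 gives the bound. ∎

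**Corollary 5.2.** *Let $\varphi$ be continuously differentiable with nonvanishing derivative, choose $\xi$ as in Remark 1, and let $\kappa\ge1$. Suppose that one of the following holds:*

*(i) $\tau$ is sufficiently close to $1$, depending on $\varphi$ and $\kappa$;*

*(ii) $\tau\in(0,1)$ is arbitrary, and (P2) fails.*

*Then, for small fixed $\beta$, rule (R1) with $\sigma=1$ and a constant cap on $\alpha_1$ needs $O(\sqrt n(1+L))$ iterations from every starting point in $\mathcal W(\tau,\beta)$ with $\kappa_0\le\kappa$. The constants depend on $\varphi$, $\tau$ and $\kappa$.*

*Proof.* (i) Take $T^2=2\kappa$ and any $T_1\in(1,T)$. Then $h_0>0$ and $c_T<\infty$. Hence (5.1) and $\tau T^2\ge\kappa$ hold for $\tau$ close to $1$.

(ii) The function $|p(t)|/(t-1/t)$ is continuous and unbounded on $[1,\infty)$. It therefore equals $c_T$ at $t=T$ for arbitrarily large values of $T$. Take such a $T$ with $\tau T^2>\kappa$. Then
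$$\frac{|p(T)|}T=c_T(1-T^{-2})>c_T(1-\tau),$$
and (5.1) holds for $T_1$ close to $T$. ∎

### 5.2. Necessity of the growth condition

The following lower bound holds for all bounded step-lengths, however they are chosen.

**Theorem 5.3.** *Let $p$ satisfy (Q1), and fix $\tau,\beta\in(0,1)$ and $\sigma\ge1$. There are $c_1,n_0>0$ with the following property. Let $n\ge n_0$, and suppose that*
$$M_n:=\sup\{|p(t)|:c_1\sqrt n\le t\le\sqrt{n/\tau}\}\le1.$$
*Then there are a linear program with $n$ variables and a starting point in $\mathcal W(\tau,\beta)$ for which every sequence of steps from $[0,\sigma]^2$ that stays in $\mathcal W(\tau,\beta)$ needs at least*
$$\frac{c_1\sqrt n}{2\sigma M_n}\log\frac{\xi^2\tau\,\mathbf x_0^T\mathbf s_0}{n^2\varepsilon}$$
*iterations to reach $\mathbf x^T\mathbf s\le\varepsilon$. If $p(t)/t\to0$, the starting point can be chosen with $\kappa_0$ bounded independently of $n$.*

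*Proof.* Consider $\min\{\mathbf e^T\mathbf x:x_n=1,\ \mathbf x\ge\mathbf 0\}$. Here $s_1,\dots,s_{n-1}$ and $x_n$ are fixed at $1$. Thus every positive vector $\mathbf z$ equals $\mathbf x\mathbf s$ for some strictly feasible point. A step changes $z_i$ to
$$z_i'=z_i(1+q_i/v_i).$$
In particular, the form $\mathbf v=(U,V,\dots,V)$ is preserved. With $r=z_2/z_1$, we have $V^2=Nr/(1+(n-1)r)$. Hence $V$ increases with $r$, and $V'^2/V^2\le\max\{1,r'/r\}$.

Write $h(t)=|p(t)|/t$. Fix $\zeta>0$ with $c_1^2:=1/\tau-(1+2\zeta)^2>0$, and put $\epsilon_n=\sigma M_n/(c_1\sqrt n)$. If $V\le1+2\zeta$, then $U\ge c_1\sqrt n$, and so
$$z_1'\ge(1-\epsilon_n)z_1. \tag{5.2}$$

For large $n$, the condition $V\le1+2\zeta$ is invariant. There are two cases.

- If $V\ge1+\zeta$, then $h(V)\ge c\ge h(U)$, so $r'\le r$.
- If $V<1+\zeta$, the neighborhood condition gives $z_2'/z_2\le1+\sigma/(\xi\sqrt{n-1})$. Together with (5.2), this gives $r'/r\le1+O(n^{-1/2})$.

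Starting from $V=1$, we have $z_1\ge\mathbf x_0^T\mathbf s_0/n$ initially, and (5.2) holds at every step.

Now suppose that $h(t)\to0$. Choose $U_0\ge\tau^{-1/2}$ such that $2h(U)\le h(V)$ whenever $U\ge U_0$ and $1+\zeta\le V\le\tau^{-1/2}$. Start from $U=U_0$ instead. Then $\kappa_0=\tau U_0^2$, and $1+\zeta<V\le\tau^{-1/2}$ for large $n$. As long as $V\ge1+\zeta$,
$$\frac{z_2'}{z_2}=1-\alpha_1h(V)\le\bigl(1-\alpha_1h(U)\bigr)^2=\Bigl(\frac{z_1'}{z_1}\Bigr)^2.$$
Thus $r'/r\le z_1'/z_1\le1$, so $U$ does not decrease and $V$ does not increase. Up to and including the first iterate with $V<1+\zeta$, the ratio of $z_1$ to its initial value is therefore at least
$$r/r_0\ge r=V^2/U^2\ge\xi^2/N.$$
From then on, (5.2) applies.

For both starting points we obtain
$$\mathbf x_k^T\mathbf s_k\ge\frac{\xi^2\tau}{n^2}(1-\epsilon_n)^k\,\mathbf x_0^T\mathbf s_0.$$
The result follows from $-\log(1-\epsilon_n)\le2\epsilon_n$ for large $n$. ∎

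**Corollary 5.4.** *Consider step rules whose step-lengths are bounded independently of $n$ and whose iterates stay in $\mathcal W(\tau,\beta)$, with $\tau$ and $\beta$ fixed.*

*(a) Let $p$ satisfy (Q1) and (Q2). Some choice of parameters and step rule attains $O(\sqrt n(1+L+\log\kappa_0))$ iterations from all points of the neighborhood if and only if (Q3) holds.*

*(b) Let $p$ come from a function $\varphi$ as in Corollary 5.2. Suppose that $tp'(t)/p(t)\to\nu\in[-\infty,\infty]$, and fix any $\tau\in(0,1)$. Then (Q3) holds if and only if, for every $\kappa\ge1$, some $\beta$ and some step rule attain $O(\sqrt n(1+L))$ iterations from all points of the neighborhood with $\kappa_0\le\kappa$.*

*Proof.* (a) Sufficiency is Theorem 3.5. If (Q3) fails, then (Q2) gives $\liminf M_n=0$. Take $\varepsilon=n^{-3}\mathbf x_0^T\mathbf s_0$ in Theorem 5.3. Along a subsequence, $\Omega(\sqrt n\log n/M_n)$ iterations are needed, whereas the claimed bound is $O(\sqrt n\log n)$.

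(b) If (Q3) holds, then $\nu\ge0$. For finite $\nu$, Theorem 3.5 applies by Remark 1. For $\nu=\infty$, condition (P2) fails and Corollary 5.2(ii) applies.

If (Q3) fails, then $\nu\le0$, and so $p(t)/t\to0$. For $\nu<0$ we have $p(t)\to0$, and for $\nu=0$ condition (Q2) holds. In both cases $\liminf M_n=0$. We argue as in (a), using the starting points with bounded $\kappa_0$. ∎

Functions built from arithmetic operations, exponentials and logarithms form a class that is closed under differentiation, and each of them is eventually monotone [6]. The limit $\nu$ therefore exists for every such $\varphi$, and part (b) classifies all of them.

## 6. Conclusion

Linear growth of $p$ is not needed for the $O(\sqrt nL)$ complexity of the Ai–Zhang-type framework. Under (Q1) and (Q2), and with bounded step-lengths, the exact threshold is that $|p|$ stays away from zero at infinity. From well-centered starting points, every continuously differentiable AET function with nonvanishing derivative can be used with suitable parameters.

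The improvement concerns the range of search directions, and the exponent $1/2$ is unchanged. Theorem 3.5 contains the function class of [4], but it does not reproduce every explicit parameter pair allowed there. Two questions remain open: whether the term $\log\kappa_0$ can be removed in general, and whether unbounded step-lengths can overcome the threshold.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[2] Y. Q. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim., 15 (2004), pp. 101–128.

[3] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (2003), pp. 51–92.

[4] M. E.-Nagy and A. Varga, *A long-step interior point framework and a related function class for linear optimization*, Corvinus Economics Working Papers, 01/2024.

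[5] M. Haddou, T. Migot, and J. Omer, *A generalized direction in interior point method for monotone linear complementarity problems*, Optim. Lett., 13 (2019), pp. 35–53.

[6] G. H. Hardy, *Orders of Infinity*, Cambridge University Press, 1910.

[7] T. Illés, P. R. Rigó, and R. Török, *Unified approach of primal-dual interior-point algorithms for a new class of AET functions*, Corvinus Economics Working Papers, 2022.

[8] M. Karimi, S. Luo, and L. Tunçel, *Primal-dual entropy based interior-point algorithms for linear optimization*, arXiv:1410.8226.

[9] B. Kheirfam and M. Haghighi, *A full-Newton step feasible interior-point algorithm for $P_*(\kappa)$-LCP based on a new search direction*, Croat. Oper. Res. Rev., 7 (2016), pp. 277–290.

[10] B. Kheirfam and M. Haghighi, *A wide neighborhood interior-point algorithm for linear optimization based on a specific kernel function*, Period. Math. Hungar., 79 (2019), pp. 94–105.

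[11] J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[12] J. Peng, C. Roos, and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[13] F. A. Potra, *Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity*, SIAM J. Optim., 24 (2014), pp. 1–28.

[14] M. J. Todd and Y. Ye, *A centered projective algorithm for linear programming*, Math. Oper. Res., 15 (1990), pp. 508–529.

[15] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res., 19 (1994), pp. 53–67.
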